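# Sharp Parameter Thresholds for the Global Convergence of a Modified Dai–Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the untruncated Dai–Liao conjugate gradient method with weak Wolfe steps and parameter $t_k\ge\theta\|y_k\|^2/s_k^Ty_k$, $\theta>1/4$. Lu, Li, and Pham obtained $\liminf\|g_k\|=0$ for a method of this type, assuming a bounded level set, a Lipschitz gradient, and bounded $t_k$. We determine exactly how fast $t_k$ may grow. Let $t_k\le H_k$ with $H_k\ge1$ nondecreasing, and consider continuously differentiable functions of $n\ge3$ variables with a bounded level set. (i) The whole gradient sequence tends to zero in every run if and only if $\{H_k\}$ is bounded. (ii) $\liminf\|g_k\|=0$ holds in every run if and only if $\sum1/H_k=\infty$. (iii) If the function is bounded below and its gradient is $L$-Lipschitz, then $\min_{k<N}\|g_k\|^2=O\big(1/\sum_{k<N}(L+H_k)^{-1}\big)$, even for an unbounded level set, and this order cannot be improved. The positive statements hold in every dimension, and the counterexamples have Lipschitz gradients.

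## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

for a continuously differentiable function $f$ with gradient $g$. A conjugate gradient (CG) method for (1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2}$$

where $\alpha_k>0$ and $g_k=g(x_k)$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Two classical choices of $\beta_k$ are those of Polak–Ribière–Polyak (PRP) [2, 3] and Hestenes–Stiefel (HS) [4]:

$$\beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Dai and Liao (DL) [5] imposed the conjugacy condition $d_{k+1}^Ty_k=-t_kg_{k+1}^Ts_k$, which leads to

$$\beta_k=\frac{g_{k+1}^Ty_k-t_kg_{k+1}^Ts_k}{d_k^Ty_k}.\tag{3}$$

Many rules for $t_k$ have been proposed; see the survey [6]. Hager and Zhang [7, 8] showed that the directions satisfy the sufficient descent condition when

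$$t_k\ge\theta q_k,\qquad q_k=\frac{\|y_k\|^2}{s_k^Ty_k},\qquad\theta>\frac14.\tag{4}$$

Their method takes $t_k=2q_k$, and that of Dai and Kou [9] takes $t_k=q_k$. For nonconvex functions, the analyses in [5, 7, 9] truncate $\beta_k$ from below, following Gilbert and Nocedal [10]. Bounds of order $\varepsilon^{-2}$ on the number of iterations are known for CG methods with restart tests [11].

Lu, Li, and Pham [1] use (3) without truncation, with a parameter satisfying (4) and the line search of Yuan, Wei, and Lu (YWL) [12]. Their main result [1, Theorem 2] is that $\liminf\|g_k\|=0$, provided that the level set is bounded, the gradient is Lipschitz continuous, and $t_k\le H$ for a constant $H$ [1, Remark 2].

Some restriction on $t_k$ is to be expected. When $g_{k+1}^Td_k=0$ for all $k$, formula (3) reduces to the PRP formula, and Powell [13] showed that the PRP method can cycle near nonstationary points. Related counterexamples are due to Dai [14], Mascarenhas [15], and recently Diao [16]. They rest on geometric scaling laws, so $q_k$ grows exponentially along them. This leaves open the whole range between bounded and exponentially growing parameters. It also leaves open whether the lower limit in [1] can be replaced by a limit.

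We answer both questions. For $n\ge3$ and a bounded level set, the guarantees under a nondecreasing bound $t_k\le H_k$ are as follows (Theorem 3).

| Growth of $H_k$ | $\liminf\Vert g_k\Vert=0$ | $\lim\Vert g_k\Vert=0$ |
|---|---|---|
| bounded | always | always |
| unbounded, $\sum1/H_k=\infty$ | always | can fail |
| $\sum1/H_k<\infty$ | can fail | can fail |

The positive entries require no Lipschitz condition, and the failures occur even with one. For Lipschitz gradients we also obtain a rate of the best possible order. The series condition has a counterpart for trust-region methods with unbounded model Hessians, due to Powell [17] and Toint [18], and sharp complexity bounds in that setting were given by Leconte and Orban [19]. We know of no earlier characterization of this kind for the DL parameter.

Section 2 states the method. Section 3 contains the convergence theorems, Section 4 the examples that show their sharpness, and Section 5 some concluding remarks.

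## 2. The Modified DL Conjugate Gradient Method

The parameter in [1] is $t_k=\max\{\tau_k,\theta q_k\}$. The quotient $\tau_k$ comes from a modified secant equation and involves

$$\vartheta_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k.$$

When $\vartheta_k=0$ it reduces to $1$, after cancellation of a common factor. The step size in [1] satisfies the YWL conditions

$$\begin{aligned}f_{k+1}&\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\{-\delta_1g_k^Td_k,\ \tfrac12\delta\alpha_k\|d_k\|^2\},\\ g_{k+1}^Td_k&\ge\sigma g_k^Td_k+\min\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\},\end{aligned}\tag{5}$$

where $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$. Along a descent direction, (5) implies the weak Wolfe conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{6}$$

with $\rho=\delta-\delta_1$. Our convergence proofs use only (4) and (6), so we work with the following scheme.

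**Algorithm 1 (modified DL method).**

- Step 0: choose $x_0$, $\theta>1/4$, $\rho\in(0,1/2)$, and $\sigma\in(\rho,1)$. Put $d_0=-g_0$ and $k=0$.
- Step 1: if $g_k=0$, stop.
- Step 2: find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (6).
- Step 3: choose $t_k$ satisfying (4), and compute $d_{k+1}$ from (2) and (3).
- Step 4: increase $k$ by one and return to Step 1.

Algorithm 1 contains the method of [1], as well as the untruncated Hager–Zhang and Dai–Kou methods with Wolfe steps. A *run* is a sequence generated by any admissible choices in Steps 2 and 3.

## 3. Convergence Analysis

Throughout this section $g_k\ne0$ for all $k$. Let $\Omega=\{x: f(x)\le f_0\}$ and $f_*=\inf f$. Each result needs only one of the following assumptions, while [1] requires both.

**Assumption 1.** The level set $\Omega$ is bounded.

**Assumption 2.** We have $f_*>-\infty$, and there is $L>0$ with $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

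**Remark 1.** Under Assumption 1, $\Omega$ is compact. Hence $f_*>-\infty$, the number $G=\max_\Omega\|g\|$ is finite, and $g$ is uniformly continuous on $\Omega$.

We use the constants

$$\lambda=1-\frac1{4\theta},\qquad\mu=(1-\sigma)\lambda,\qquad A=\frac1{\sqrt{\theta\mu}}+\frac1\theta+\frac1{1-\sigma}>1.$$

The first lemma is the descent estimate of [7, 8], together with its standard consequences.

**Lemma 1.** *Every run satisfies*

$$g_k^Td_k\le-\lambda\|g_k\|^2,\qquad d_k^Ty_k\ge\mu\|g_k\|^2,\qquad\sum_k\alpha_k\|g_k\|^2\le\frac{f_0-f_*}{\rho\lambda}.\tag{7}$$

*Proof.* The first inequality is clear for $k=0$. If it holds for $k$, then (6) gives

$$d_k^Ty_k\ge-(1-\sigma)g_k^Td_k\ge\mu\|g_k\|^2.\tag{8}$$

Put $r_k=g_{k+1}^Td_k/d_k^Ty_k$. By (3) and (4),

$$\begin{aligned}g_{k+1}^Td_{k+1}&=-\|g_{k+1}\|^2+r_kg_{k+1}^Ty_k-t_kr_k^2s_k^Ty_k\\&\le-\|g_{k+1}\|^2+|r_k|\,\|g_{k+1}\|\,\|y_k\|-\theta r_k^2\|y_k\|^2\le-\lambda\|g_{k+1}\|^2.\end{aligned}$$

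This completes the induction. The last inequality in (7) follows by summing the first condition in (6). ∎

The next lemma is in the spirit of Property (∗) of [10], which asks that $\beta_k$ be small when $s_k$ is small. Here the bound depends on $\alpha_k$ in place of $s_k$, and it does not involve the size of the gradient.

**Lemma 2.** *Every run satisfies*

$$|\beta_k|\le A\max\{\sqrt{t_k\alpha_k},\ t_k\alpha_k\}.\tag{9}$$

*Proof.* Let $u=t_k\alpha_k$. Since $g_{k+1}=g_k+y_k$,

$$\beta_k=\frac{g_k^Ty_k}{d_k^Ty_k}+\frac{\|y_k\|^2}{d_k^Ty_k}-ur_k.$$

Condition (4) says that $\|y_k\|^2\le(u/\theta)\,d_k^Ty_k$. So the second term is at most $u/\theta$, and by (8) the first is at most $\sqrt{u/(\theta\mu)}$ in absolute value. Finally, $r_k=1+g_k^Td_k/d_k^Ty_k$ lies in $[-\sigma/(1-\sigma),1)$ by (8), so $|r_k|\le1/(1-\sigma)$. ∎

**Theorem 1.** *Let Assumption 1 hold, and suppose that $K=\sup_kt_k\|s_k\|<\infty$. This is the case, in particular, if $\{t_k\}$ is bounded. Then $\{d_k\}$ is bounded and*

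$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* All iterates lie in $\Omega$, so $\{s_k\}$ is bounded, and a bound on $t_k$ gives $K<\infty$. From (9) and $t_k\alpha_k\|d_k\|\le K$ we get

$$\|d_{k+1}\|\le G+A\max\{\sqrt{K\|d_k\|},\,K\}\le G+A^2K+\tfrac12\|d_k\|.$$

By induction, $\|d_k\|\le W:=2(G+A^2K)$ for all $k$.

Suppose that $\|g_k\|\ge\varepsilon>0$ along a subsequence. Along it, $\alpha_k\to0$ by (7). Hence $s_k\to0$, and $y_k\to0$ by uniform continuity. This contradicts $\mu\varepsilon^2\le d_k^Ty_k\le W\|y_k\|$. ∎

For growing parameters the directions may be unbounded, and we estimate their logarithms instead. Define the averages

$$T_m=\frac1m\sum_{k=0}^{m-1}t_k,\qquad m\ge1.$$

**Lemma 3.** *Suppose that $f_*>-\infty$ and that $\|g_k\|\ge\varepsilon>0$ for $0\le k<N$. Let $\Lambda>0$ be such that, for these $k$,*

$$\|y_k\|\ge\mu\varepsilon/2\quad\Longrightarrow\quad\|y_k\|\le\Lambda\|s_k\|.\tag{10}$$

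*Then, with a constant $C_0$ depending only on $\theta$, $\rho$, and $\sigma$,*

$$\varepsilon^2\sum_{m=1}^N\frac1{\Lambda+T_m}\le C_0(f_0-f_*).\tag{11}$$

*Proof.* Let $E=\max\{4A^2,\,16/(\mu\lambda^2)\}$. For $0\le k<N$ put

$$b_k=\frac{\alpha_k\|g_k\|^2}{\varepsilon^2},\qquad w_k=E(\Lambda+t_k)b_k,\qquad P_k=\log\frac{\|d_k\|}{\lambda\varepsilon},$$

and let $P_{-1}=w_{-1}=0$. Lemma 1 gives $\|d_k\|\ge\lambda\|g_k\|$, so $P_k\ge0$. We claim that

$$P_k-P_{k-1}+1\le3w_{k-1}^{1/3}+3w_k^{1/3}.\tag{12}$$

We use the inequality $1+\log\max\{\sqrt w,w\}\le3w^{1/3}$ for $w>0$, which follows from $\log w\le3(w^{1/3}-1)$.

*Case 1: $\|d_k\|\le2\|g_k\|$.* By (8), $\|y_k\|\ge\mu\|g_k\|/2$. So (10) applies and gives $\Lambda\alpha_k\ge\mu/4$. Therefore

$$w_k\ge\frac{E\mu\|d_k\|^2}{16\varepsilon^2}\ge e^{2P_k}.$$

Thus $P_k+1\le3w_k^{1/3}$, and (12) follows because $P_{k-1}\ge0$.

*Case 2: $\|d_k\|>2\|g_k\|$.* Then $k\ge1$, and (2) gives $\|d_k\|\le2|\beta_{k-1}|\,\|d_{k-1}\|$. Since $w_{k-1}\ge4A^2t_{k-1}\alpha_{k-1}$, Lemma 2 yields

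$$2|\beta_{k-1}|\le\max\{\sqrt{w_{k-1}},\,w_{k-1}\}.$$

Taking logarithms proves (12).

Now let $1\le m\le N$. Summing (12) over $k<m$ and applying Hölder's inequality, we obtain

$$1\le\frac6m\sum_{k<m}w_k^{1/3}\le6E^{1/3}(\Lambda+T_m)^{1/3}\Big(\frac1m\sum_{k<m}\sqrt{b_k}\Big)^{2/3}.$$

Hardy's inequality [20] states that $\sum_{m=1}^N(\frac1m\sum_{k<m}c_k)^2\le4\sum_{k<N}c_k^2$ for nonnegative $c_k$. Hence

$$\sum_{m=1}^N\frac1{\Lambda+T_m}\le216E\sum_{m=1}^N\Big(\frac1m\sum_{k<m}\sqrt{b_k}\Big)^2\le864E\sum_{k<N}b_k.$$

By (7), this gives (11) with $C_0=864E/(\rho\lambda)$. ∎

**Theorem 2.** *(i) Under Assumption 2, for every $N\ge1$,*

$$\min_{0\le k<N}\|g_k\|^2\le\frac{C_0(f_0-f_*)}{\sum_{m=1}^N(L+T_m)^{-1}}.\tag{13}$$

*(ii) Under either Assumption 1 or Assumption 2, if $\sum_m(1+T_m)^{-1}=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* For (i), apply Lemma 3 with $\Lambda=L$ and $\varepsilon=\min_{k<N}\|g_k\|$.

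For (ii), suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Under Assumption 2, (10) holds with $\Lambda=L$. Under Assumption 1, uniform continuity gives $r>0$ such that $\|y_k\|\ge\mu\varepsilon/2$ implies $\|s_k\|\ge r$, so (10) holds with $\Lambda=2G/r$. In both cases $\Lambda$ is independent of $N$, and (11) fails for large $N$. ∎

**Remark 2.** If $t_k\le H_k$ with $\{H_k\}$ nondecreasing, then $T_m\le H_{m-1}$. Under Assumption 2, the number of iterations needed to reach $\|g_k\|\le\varepsilon$ is therefore $O((L+H)(f_0-f_*)\varepsilon^{-2})$ if $t_k\le H$. It is $O(\varepsilon^{-2/(1-p)})$ if $t_k=O(k^p)$ with $0<p<1$.

**Remark 3.** A bound on $t_k$ can be enforced. Fix $H$, and set $\beta_k=0$ whenever the preferred parameter exceeds $H$. Lemmas 1 and 2 remain true if we put $t_k=0$ at these iterations, and the later proofs use nothing else about $\beta_k$. The safeguarded method thus satisfies $g_k\to0$ for every continuously differentiable function with a bounded level set.

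We can now state the main result.

**Theorem 3.** *Let $1\le H_0\le H_1\le\cdots$ and $n\ge3$. Consider all infinite runs of Algorithm 1 with $t_k\le H_k$, on continuously differentiable functions on $\mathbb R^n$ that satisfy Assumption 1.*

*(i) Every such run satisfies $\liminf\|g_k\|=0$ if and only if $\sum_k1/H_k=\infty$.*

*(ii) Every such run satisfies $\lim\|g_k\|=0$ if and only if $\sup_kH_k<\infty$.*

*Both equivalences remain true if we admit only functions with a globally Lipschitz gradient, steps satisfying (5), and the parameter of [1].*

*Proof.* Sufficiency follows from Theorem 2(ii) and Theorem 1. Necessity follows from Propositions 1 and 2 below, combined with Lemma 4. ∎

## 4. Examples

As in [13, 14], we prescribe the iterates first and construct the function afterwards. Whitney's extension theorem was used for this purpose in [15]. We call data $(x_k,f_k,g_k,d_k,\alpha_k)$, with $g_k\neq0$ and $\alpha_k>0$, an *exact sequence* if (2) holds with $\beta_k=\beta_k^{PRP}$ and

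$$g_{k+1}^Td_k=0,\qquad f_{k+1}=f_k-\tfrac12\alpha_k\|g_k\|^2.\tag{14}$$

For such data,

$$d_k^Ty_k=-g_k^Td_k=\|g_k\|^2,\qquad q_k=\frac{\|y_k\|^2}{\alpha_k\|g_k\|^2},\qquad\vartheta_k=0.$$

Hence (3) agrees with $\beta_k^{PRP}$ for every $t_k$, and the parameter of [1] is $\max\{1,\theta q_k\}$. Conditions (5), (6), and the strong Wolfe conditions hold for all the constants allowed in Section 2.

**Lemma 4.** *Let $H_k\ge1$. Suppose that an exact sequence in $\mathbb R^3$ has bounded iterates, that $q_k=O(H_k)$, and that for some $M$ and all $i<j$,*

$$\|g_j-g_i\|\le M\|x_j-x_i\|,\qquad|f_j-f_i-g_i^T(x_j-x_i)|\le M\|x_j-x_i\|^2.\tag{15}$$

*Then for each $n\ge3$ there is a function on $\mathbb R^n$ with bounded level sets and a globally Lipschitz gradient, and a run on it that satisfies (5), uses the parameter of [1], and has $t_k\le H_k$. Its gradient norms are $c\|g_k\|$ for a constant $c>0$.*

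*Proof.* The inequalities (15) hold for $i>j$ as well, with $2M$ in place of $M$. The Whitney–Glaeser theorem [21, 22] states that values and gradients satisfying these two inequalities for all pairs of points of a set extend to a function $F$ on the whole space with a Lipschitz gradient.

Let $\chi$ be smooth, compactly supported, and equal to $1$ on an open ball containing the iterates. Put $f=c(\chi F+(1-\chi)\|x\|^2)$. The data $(x_k,cf_k,cg_k,cd_k,\alpha_k/c)$ form an exact sequence for $f$, with $q_k$ replaced by $cq_k$. For small $c$ we have $\max\{1,\theta cq_k\}\le H_k$ for all $k$. If $n>3$, add the squares of the remaining variables to $f$ and start these variables at zero. ∎

In Sections 4.1 and 4.2, $\epsilon_0\in(0,1]$ is a small number. The constants in $O(\cdot)$ may depend on $\{H_k\}$ but not on the indices. In the estimates used to choose $\epsilon_0$, they do not depend on $\epsilon_0$ either.

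### 4.1. Gradients Bounded Away from Zero

**Proposition 1.** *If $H_k\ge1$ is nondecreasing and $\sum1/H_k<\infty$, there is an exact sequence that satisfies the hypotheses of Lemma 4 and has $\inf_k\|g_k\|>0$.*

The iterates move back and forth along an almost horizontal line. They follow a periodic pattern that can be repeated as often as we like with essentially no growth of $q_k$. An occasional detour triples the scale of the directions.

*Proof.* **Step 1: the pattern.** Each index $k\ge1$ receives an integer *station* $\kappa_k$, a vector $\gamma_k\in\mathbb R^2$ determined by the station, and a weight $h_k$. A *round* at scale $\epsilon$ consists of six consecutive indices with the following data. The last row is used in Step 2.

| $\kappa_k$ | $3$ | $5$ | $2$ | $-3$ | $-5$ | $-4$ |
|---|---|---|---|---|---|---|
| $\gamma_k$ | $(1,2)$ | $(1,\frac13)$ | $(1,-3)$ | $(1,2)$ | $(1,\frac13)$ | $(1,-3)$ |
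| $h_k/\epsilon$ | $1$ | $-9$ | $-1$ | $-1$ | $9$ | $1$ |
| $a_k/\epsilon$ | $2$ | $27$ | $5$ | $2$ | $9$ | $7$ |

A *detour* at scale $\epsilon$ consists of two indices, with stations $-3,2$ and weights $\epsilon,\epsilon/3$. For $l=0,1,\dots$, *stage* $l$ consists of $N_l$ rounds followed by one detour, all at scale $\epsilon_l=\epsilon_03^{-l}$. The stages fill the indices $k\ge1$ in order. Write $e_k=\epsilon_l$ for $k$ in stage $l$, and put $e_0=h_0=\epsilon_0$.

Let $B_k=h_k/h_{k+1}$. For every $k\ge1$,

$$B_k\|\gamma_k\|^2=\gamma_{k+1}^T(\gamma_{k+1}-\gamma_k).\tag{16}$$

Indeed, only four transitions of the second component of $\gamma_k$ occur, namely $2\to\frac13$, $\frac13\to-3$, $-3\to2$, and $2\to-3$. The corresponding values of $B_k$ are $-\frac19$, $9$, $1$, and $3$, and (16) holds in each case.

Choose $N_l=1+\#\{k:H_k<3^{l+1}\}$. Then

$$\sum_l(N_l-1)3^{-l}=\sum_k\ \sum_{l:\,3^{l+1}>H_k}3^{-l}\le\frac92\sum_k\frac1{H_k}<\infty,$$

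so $\sum e_k<\infty$. An index $k$ in stage $l\ge1$ exceeds $N_{l-1}$, so monotonicity gives $H_k\ge3^l$. Thus

$$\epsilon_0/e_k\le H_k\quad\text{for all }k.\tag{17}$$

**Step 2: the iterates.** The rounds of stage $l$ form *block* $2l$, and its detour forms block $2l+1$. Put $\xi_k=\kappa_k+1/(b+2)$ for $k$ in block $b$, and $\xi_0=-6$. Let $a_k=h_k(\xi_{k+1}-\xi_k)$. The two factors always have the same sign, and $e_k/6\le a_k=O(e_k)$. When $k$ and $k+1$ lie in the same block of rounds, $a_k$ has the tabulated value.

Summing the tabulated data over one round gives

$$\sum h_j\gamma_j=0,\qquad\sum h_j\xi_j\gamma_j=(-90\epsilon,0),\qquad\tfrac12\sum a_j\|\gamma_j\|^2=90\epsilon.\tag{18}$$

For $k\ge0$ define

$$m_k=\sum_{j>k}h_j\gamma_j,\qquad z_k=\xi_km_k-\sum_{j>k}h_j\xi_j\gamma_j,\qquad x_k=(\xi_k,z_k),\qquad p_k=\frac{(1,m_k)}{h_k}.$$

The $x_k\in\mathbb R^3$ are bounded, and direct subtraction shows that

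$$x_{k+1}-x_k=a_kp_k,\qquad p_{k+1}=B_kp_k-(0,\gamma_{k+1}).\tag{19}$$

For $k\ge1$ let $\hat f_k=\frac12\sum_{j\ge k}a_j\|\gamma_j\|^2$. Apart from a bounded number of terms in each stage, the sums defining $m_k$, $z_k$, and $\hat f_k$ split into complete rounds to which (18) applies. The scales decrease geometrically, so

$$m_k=O(e_k)\quad(k\ge0),\qquad z_k=(\hat f_k,0)+O(e_k)\quad(k\ge1).\tag{20}$$

**Step 3: the gradients.** Put $v_0=-p_0$. For $k\ge1$ let $v_k$ be the orthogonal projection of $(0,\gamma_k)$ onto $p_{k-1}^\perp$:

$$v_k=(0,\gamma_k)-\frac{\gamma_k^Tm_{k-1}}{1+\|m_{k-1}\|^2}\,(1,m_{k-1}).$$

By (20), its first component is $O(e_k)$ and its other two are $\gamma_k+O(e_k^2)$. By (19), $p_k+v_k$ is a multiple of $p_{k-1}$. Hence $v_k^Tp_k=-\|v_k\|^2$, and this also holds for $k=0$. From (19) and (16), for $k\ge1$,

$$-v_k^Tp_{k+1}=B_k\|v_k\|^2+v_k^T(0,\gamma_{k+1})=\|\gamma_{k+1}\|^2+O(e_k^2).$$

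Thus $\nu_k:=-v_k^Tp_{k+1}/\|v_{k+1}\|^2=1+O(e_k^2)$ for $k\ge1$. Also $-v_0^Tp_1=(1+m_0^Tm_1)/\epsilon_0^2$. Fix $\epsilon_0$ so small that every $v_k$ is nonzero and every $\nu_k$ is positive.

Let $c_k=\prod_{j\ge k}\nu_j^{-1}$. Since $\sum_{j\ge k}e_j^2=O(e_k)$, we have $c_k=1+O(e_k)$ for $k\ge1$. Define

$$g_k=c_kv_k,\qquad d_k=c_kp_k,\qquad\alpha_k=a_k/c_k,\qquad f_k=\tfrac12\sum_{j\ge k}\alpha_j\|g_j\|^2.$$

Then $d_0=-g_0$, $x_{k+1}=x_k+\alpha_kd_k$, and (14) holds. Moreover $d_{k+1}=-g_{k+1}+\beta d_k$ for some scalar $\beta$. The relation $c_{k+1}=\nu_kc_k$ says that $y_k^Td_{k+1}=0$, and $d_k^Ty_k=\|g_k\|^2$, so $\beta=\beta_k^{PRP}$. The sequence is therefore exact.

For $k\ge1$ we have

$$g_k=(0,\gamma_k)+O(e_k),\qquad\alpha_k\|g_k\|^2=a_k\|\gamma_k\|^2+O(e_k^2),\qquad f_k=\hat f_k+O(e_k).\tag{21}$$

In particular, $\inf\|g_k\|>0$. By (17), $q_k=O(1/e_k)=O(H_k)$.

**Step 4: verification of (15).** Let $i<j$. If $i=0$ or $\kappa_i\ne\kappa_j$, then $\|x_j-x_i\|\ge1/2$, and (15) holds because all the $x_k$, $f_k$, and $g_k$ are bounded. Otherwise $\gamma_i=\gamma_j$, so $g_j-g_i=O(e_i)$, and there are two cases.

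Suppose that $i$ and $j$ lie in different blocks, with $i$ in stage $l$. Then

$$|\xi_j-\xi_i|\ge\frac1{(2l+3)(2l+4)},$$

so $e_i=O(\|x_j-x_i\|^2)$. The first component of $\gamma_i$ is $1$, so (20) and (21) give

$$g_i^T(x_j-x_i)=\hat f_j-\hat f_i+O(e_i)=f_j-f_i+O(e_i).$$

This proves (15) for such pairs.

Suppose that $i$ and $j$ lie in the same block. It is then a block of rounds, and $j=i+6r$ with $r\ge1$. By (18), $x_j-x_i=(0,-90re_i,0)$. By (18) and (21), both $f_j-f_i$ and $g_i^T(x_j-x_i)$ equal $-90re_i+O(re_i^2)$. Again (15) follows. ∎

### 4.2. Gradients That Do Not Tend to Zero

**Proposition 2.** *If $H_k\ge1$ and $H_k\to\infty$, there is an exact sequence that satisfies the hypotheses of Lemma 4 and has $\limsup_k\|g_k\|=1$.*

Here the iterates alternate between loops, on which the gradient norm reaches $1$, and pauses. The pauses keep $q_k$ bounded and last until $H_k$ is large enough for the next loop.

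*Proof.* **Step 1: two kinds of pieces.** Say that an index is in *state* $r>0$ if $d=-g=(r,0,0)$. In both tables below, each gradient is orthogonal to the preceding direction. The listed $\beta$ is the PRP coefficient that produces the direction in the same row.

A *loop* with parameters $\epsilon$ and $\omega$ leads from state $\epsilon$ to state $4\epsilon$:

| $\ell$ | $g$ | $\beta$ | $d$ | $\alpha$ | $Q_\ell$ |
|---|---|---|---|---|---|
| 0 | $\epsilon(-1,0,0)$ | | $\epsilon(1,0,0)$ | $(1+\omega)/\epsilon$ | |
| 1 | $(0,0,1)$ | $\epsilon^{-2}$ | $(1/\epsilon,0,-1)$ | $\epsilon$ | $(1,0,0)$ |
| 2 | $\epsilon(0,-1,0)$ | $\epsilon^2$ | $\epsilon(1,1,-\epsilon)$ | $1/\epsilon$ | $(2,0,0)$ |
| 3 | $\epsilon(1,-1,0)$ | $1$ | $\epsilon(0,2,-\epsilon)$ | $1/(2\epsilon)$ | $(3,1,0)$ |
| 4 | $\epsilon(2,0,0)$ | $1$ | $\epsilon(-2,2,-\epsilon)$ | $1/(2\epsilon)$ | $(3,2,0)$ |
| 5 | $\epsilon(2,2,0)$ | $1$ | $\epsilon(-4,0,-\epsilon)$ | $1/(4\epsilon)$ | $(2,3,0)$ |
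| 6 | $\epsilon(0,4,0)$ | $1$ | $\epsilon(-4,-4,-\epsilon)$ | $1/(4\epsilon)$ | $(1,3,0)$ |
| 7 | $\epsilon(-4,4,0)$ | $1$ | $\epsilon(0,-8,-\epsilon)$ | $1/(4\epsilon)$ | $(0,2,0)$ |
| 8 | $\epsilon(-4,0,0)$ | $0$ | $\epsilon(4,0,0)$ | | $(0,0,0)$ |

For $\ell\ge1$, the displacement from point $0$ to point $\ell$ is $Q_\ell+(\omega,0,0)+O(\epsilon)$. For $0\le\omega\le1$, every step has $\alpha\|g\|^2=O(\epsilon)$ and $q=O(1/\epsilon)$.

A *rescaling* with parameter $a\ge1$ starts in state $r$ and takes four steps with $\alpha=1$. With $b=a^2/(1+a^2)$, its data are:

| $g/r$ | $\beta$ | $d/r$ |
|---|---|---|
| $(-1,0,0)$ | | $(1,0,0)$ |
| $(0,-a,0)$ | $a^2$ | $(a^2,a,0)$ |
| $b(1,-a,0)$ | $0$ | $b(-1,a,0)$ |
| $ab(-a,-1,0)$ | $a^2$ | $(0,a^3,0)$ |
| $(-a^2b,0,0)$ | $0$ | $(a^2b,0,0)$ |

It ends in state $ra^4/(1+a^2)$. We use only $a=1$, which halves $r$, and $a=(1+\sqrt3)^{1/2}$, which doubles it. In both cases all gradients and steps have norms comparable to $r$, and $q=O(1)$. Every step has a positive inner product with $(1,2,0)$.

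**Step 2: the sequence.** Let $\epsilon_l=\epsilon_04^{-l}$, and choose $N_l$ so that $H_k\ge4^{l+1}$ for all $k\ge N_l$. Start in state $\epsilon_0$. For $l=0,1,\dots$, *cycle* $l$ consists of a loop with $\epsilon=\epsilon_l$ and $\omega=2^{-l-2}$, followed by a *pause*. The pause consists of $N_l+4$ halvings and then $N_l$ doublings, so it ends in state $\epsilon_{l+1}$. By summing geometric series, its total length is $O(\epsilon_l)$, uniformly in $N_l$.

Put $f_k=\frac12\sum_{j\ge k}\alpha_j\|g_j\|^2$. This gives an exact sequence with $f_k=O(\epsilon_l)$ in cycle $l$ and $\limsup\|g_k\|=1$. The loop of cycle $l+1$ starts after index $N_l$, so $q_k=O(H_k)$.

For $1\le\ell\le7$, give the label $(l,\ell)$ to point $\ell$ of the loop of cycle $l$. Give the label $(l,8)$ to all points of the following pause, including both ends. Every iterate other than $x_0$ then has exactly one label.

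The net displacement of cycle $l$ is $(2^{-l-2},0,0)$ plus an error $O(\epsilon_l)$. Let $x_0=O(\epsilon_0)$ be minus the sum of all these errors. Then every point with label $(l,\ell)$ satisfies

$$x_k=Q_\ell+\big(\tfrac12-2^{-l-2},0,0\big)+O(\epsilon_l).\tag{22}$$

In particular, the iterates are bounded.

**Step 3: verification of (15).** Let $i<j$, and take $\epsilon_0$ small. If $i=0$, or if the two labels have different second entries, then (22) gives $\|x_j-x_i\|\ge1/8$. Then (15) follows from boundedness.

Suppose that the labels are $(l,\ell)$ and $(l',\ell)$ with $l<l'$. By (22), $\|x_j-x_i\|\ge2^{-l-4}$, so $\epsilon_l=O(\|x_j-x_i\|^2)$. Both $g_j-g_i$ and $f_j-f_i$ are $O(\epsilon_l)$. So is $g_i^T(x_j-x_i)$: if $\ell\ne1$ then $g_i=O(\epsilon_l)$, and if $\ell=1$ then $g_i=(0,0,1)$ and the third components in (22) are $O(\epsilon_l)$. Hence (15) holds.

Finally, suppose that both points lie in the same pause, and put $R=\sum_{i\le k<j}\|s_k\|$. Taking inner products with $(1,2,0)$ shows that $R=O(\|x_j-x_i\|)$. Moreover, $\|g_i\|+\|g_j\|=O(R)$ and

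$$f_i-f_j=\tfrac12\sum_{i\le k<j}\|g_k\|^2=O(R^2).$$

This gives (15). ∎

**Remark 4.** The proof in [1] passes through $\sum\|s_k\|^2<\infty$. In both examples the series diverges, so this estimate does not follow from (5) and Assumptions 1 and 2 alone. Section 3 makes no use of it.

### 4.3. Sharpness of the Rate

The last example uses the planar directions of Diao [16], whose turning angles halve at each iteration. We choose different step lengths, adapted to $H_k$.

**Proposition 3.** *There are constants $L_0$ and $C_1$, depending only on $\theta$, with the following property. For every $N\ge1$ and all $H_0,\dots,H_{N-1}\ge1$, there is a function on $\mathbb R^2$ with bounded level sets and an $L_0$-Lipschitz gradient, and there are $N$ iterations of Algorithm 1 with $t_k\le H_k$, such that*

$$\|g_0\|=\dots=\|g_N\|=1,\qquad f_0-f_*\le C_1\Big(1+\sum_{k<N}\frac1{H_k}\Big).$$

If $\{H_k\}$ is nondecreasing and $\sum_{k<N}1/H_k\ge1$, the right side of (13) for this example is at most a constant depending only on $\theta$, $\rho$, and $\sigma$. The left side equals $1$. Hence (13) is sharp up to a constant factor.

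*Proof.* Let $\phi_k=\pi/2^{k+1}$, let $g_0$ be a unit vector, and put $d_0=-g_0$. Suppose that $\|g_k\|=1$, $g_k^Td_k=-1$, and $\|d_k\|=1/\sin\phi_k$. The component of $g_k$ orthogonal to $d_k$ has length $\cos\phi_k$. So there is a unit vector $g_{k+1}\perp d_k$ with $g_{k+1}^Tg_k=-\cos\phi_k$.

Then $\beta_k^{PRP}=1+\cos\phi_k$ and $\beta_k^{PRP}\|d_k\|=\cot\phi_{k+1}$. Thus $\|d_{k+1}\|=1/\sin\phi_{k+1}$, and the angle between $d_k$ and $d_{k+1}$ is $\phi_{k+1}$. It follows that every $d_k$ makes an angle of at most $\pi/4$ with $e=d_1/\|d_1\|$.

Take $x_0=0$, $f_0=0$, and $\alpha_k=\sin\phi_k+4\theta/H_k$, and define $f_k$ by (14). Then $\theta q_k\le4\theta/\alpha_k\le H_k$, so $t_k=\max\{1,\theta q_k\}\le H_k$. Also $\|s_k\|\ge1$, so the numbers $\xi_k=e^Tx_k$ increase by at least $1/\sqrt2$ at each step.

On $[\xi_k,\xi_{k+1}]$, let $\psi$ be the cubic with end values $f_k,f_{k+1}$ and zero end slopes. Extend $\psi$ by constants outside $[\xi_0,\xi_N]$. It is nonincreasing, and $\psi'$ has a Lipschitz constant depending only on $\theta$, because $\alpha_k\le1+4\theta$.

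Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near the origin and is supported in the disk of radius $1/4$. Let $D$ be a disk containing $x_0,\dots,x_N$, and set

$$f(x)=\psi(e^Tx)+\sum_{k=0}^N\chi(x-x_k)\,g_k^T(x-x_k)+\operatorname{dist}(x,D)^2.$$

The terms of the sum have disjoint supports. Hence $f$ has the prescribed values and gradients, its level sets are bounded, and its gradient has a Lipschitz constant depending only on $\theta$. Finally, $f_*\ge f_N-1/4$ and $f_0-f_N\le\pi/2+2\theta\sum_{k<N}1/H_k$. ∎

## 5. Conclusion

For the modified DL method with weak Wolfe steps and a bounded level set, a bounded parameter forces the whole gradient sequence to zero, with no Lipschitz condition. Convergence along a subsequence persists under a nondecreasing bound $H_k$ with $\sum1/H_k=\infty$. Among nondecreasing bounds, neither condition can be relaxed when $n\ge3$.

The counterexamples use steps that the line search conditions accept, and we do not claim that a particular implementation selects them. We also leave open whether the two thresholds are sharp for functions of two variables with bounded level sets.

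## References

[1] J. Lu, Y. Li, and H. Pham, "A modified Dai–Liao conjugate gradient method with a new parameter for solving image restoration problems," *Mathematical Problems in Engineering*, vol. 2020, 2020.

[2] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 3, pp. 35–43, 1969.

[3] B. T. Polyak, "The conjugate gradient method in extremal problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, pp. 94–112, 1969.

[4] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[5] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

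[6] S. Babaie-Kafaki, "A survey on the Dai–Liao family of nonlinear conjugate gradient methods," *RAIRO Operations Research*, vol. 57, pp. 43–58, 2023.

[7] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[8] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, pp. 35–58, 2006.

[9] Y.-H. Dai and C.-X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search," *SIAM Journal on Optimization*, vol. 23, pp. 296–320, 2013.

[10] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[11] R. Chan-Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, 2022.

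[12] G. Yuan, Z. Wei, and X. Lu, "Global convergence of BFGS and PRP methods under a modified weak Wolfe–Powell line search," *Applied Mathematical Modelling*, vol. 47, pp. 811–825, 2017.

[13] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

[14] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.

[15] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," *Mathematical Programming*, vol. 147, pp. 253–276, 2014.

[16] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[17] M. J. D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization," *Mathematical Programming*, vol. 29, pp. 297–303, 1984.

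[18] Ph. L. Toint, "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space," *IMA Journal of Numerical Analysis*, vol. 8, pp. 231–252, 1988.

[19] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization," arXiv:2312.15151.

[20] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, 1952.

[21] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Transactions of the American Mathematical Society*, vol. 36, pp. 63–89, 1934.

[22] G. Glaeser, "Étude de quelques algèbres tayloriennes," *Journal d'Analyse Mathématique*, vol. 6, pp. 1–124, 1958.
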